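\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{constr}{Construction}
\newtheorem{note}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{A Square-Root Law for Tiered Gradient Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gradient code that tolerates $s$ stragglers must process every sample $s+1$ times. A tiered gradient code launches $n_1$ servers, observes which $c$ of them finish first, and only then assigns work to $n_2-n_1$ further servers. Any $k$ results that include the first $c$ must determine the gradient. The published tiered codes save less than a factor of two. We show that the saving is unbounded: with the same servers, one message per server and exact recovery, the replication $s+1$ falls to $(1+o(1))\sqrt s$ for $1\ll s\ll k$. More generally, for $1\ll n_1-c\ll n_1$ there is a sharp threshold at $n_1-k\approx\sqrt{n_1-c}$. Above it, arbitrarily many delayed servers can be added with no increase in task size. Below it, not even one can be, and the optimal task size with a large second tier is asymptotic to $\sqrt{n_1-c}/n_1$. These statements cover all linear codes. For codes of rank at most $n_1$, we also determine the optimal task size for every $(n_1,n_2,k,c)$ up to a logarithmic factor.
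\end{abstract}

\section{Introduction}

An iteration of synchronous distributed gradient descent is only as fast as the last server whose result is needed. Gradient coding \cite{tandon} lets the master proceed without the $s$ slowest servers. The cost is high, because every sample has to be assigned to $s+1$ servers. If one percent of a cluster may straggle, each server processes one percent of the entire dataset, however large the cluster is.

This bound assumes that all work is assigned in advance. Sasi, Lalitha, Aggarwal and Rajan \cite{sasi} dropped that assumption. Their \emph{tiered gradient codes} hold back some servers until $c$ others have finished, and choose the delayed tasks according to which ones finished. They showed that this can reduce the task size, by a factor that is below two in all of their constructions. How much the delayed launch is worth, and how its worth grows with $c$, was left open.

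In this paper, we show that a delayed launch changes the order of the task size. As an example, take $k+s$ servers, of which any $s$ may fail. Launch $k$ of them, and launch the other $s$ once $k-s$ results have arrived. No pattern of $s$ failures can block the second launch, and $k$ results always arrive in the end. A conventional code gives each server a fraction $(s+1)/(k+s)$ of the data. When $s\to\infty$ and $s=o(k)$, our code gives each server a fraction $(1+o(1))\sqrt s/k$.

The square root comes from balancing the two tiers. Split the data into about $k$ parts and assign each part to $d$ first-tier servers along an expander graph. With generic coefficients, any $k-s$ results determine the gradient of all but about $s/d$ parts. Every delayed server computes the gradient of these remaining parts. The tiers thus handle $d$ and $s/d$ parts per server, and these numbers agree at $d=\sqrt s$. The converse is harder. A code may cut the data so finely that the parts whose holders all straggle have negligible size, so counting such parts does not give the bound. We use instead the dimension of the space spanned by the messages.

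The main contributions are this square-root law with its sharp constant, the threshold at which the second tier becomes free, and the tradeoff between task size and $c$ over the whole parameter range. In one regime our matching lower bound needs an assumption on the rank of the code. Without it we prove a cube-root bound there. Section~\ref{sec:main} gives the precise statements.

{\bf Notation:} The parameters satisfy $1\le c<k\le n_1<n_2$. We put
\[
m=n_2-n_1,\qquad r=n_1-c,\qquad d_1=n_1-k+1,\qquad d_2=n_2-k+1 .
\]
Thus $m$ is the number of delayed servers, and $r\ge d_1$ is the number of first-tier servers still running at the second launch. The data has $Q$ partitions of equal size. We write $[z]=\{1,\dots,z\}$, $\mu(S)=|S|/Q$ for $S\subseteq[Q]$, and $\one$ for the all-ones vector in $\mathbb R^Q$.

\section{Related Work}

The bound $s+1$ and codes that attain it appear in \cite{tandon}, with algebraic constructions in \cite{raviv,halbawi}. The schemes in \cite{cao,massny,ramamoorthy} adapt the communication or computation to the observed stragglers. Their data placement is fixed, so exact recovery in the worst case still needs $s+1$ copies. Sequential gradient coding \cite{krishnan} lowers the load by reattempting tasks in later rounds, under a temporal model of the stragglers. Pipelined gradient coding \cite{su} lowers it by giving up exact recovery.

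The closest work is \cite{sasi}, whose model we use unchanged. Apart from the case $n_1=k$, $n_2=k+1$, its codes give each server at least half of the data. It notes the lower bound $d_1/n_1$. For $n_1\ge 2(k-1)+k-c$, it attains this bound with $\lfloor (n_1-k+c)/(k-1)\rfloor$ delayed servers, and with up to six in some further cases. We know of no stronger published bounds for this model.

Our first tier is related to approximate gradient codes built from expanders and designs \cite{raviv,kadhe,glasgow}, and to gradient coding with partial recovery \cite{sarmasarkar}. The attack that erases all holders of about $s/d$ partitions comes from \cite{raviv}. A covering bound, and a bound for one-message schemes with as many partitions as servers, are proved in \cite{sarmasarkar}. To allow any number of partitions, we borrow two ideas from matroid theory: the principal partition, as used in \cite{soto}, and Karger's comparison of random sampling with coupon collecting \cite{karger}. We prove the versions that we need.

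\section{Review of Gradient Codes}

Let $g_x$ be the partial gradient of partition $x\in[Q]$. A server with encoding vector $\mathbf f\in\mathbb R^Q$ returns $\sum_x\mathbf f(x)g_x$. It \emph{holds} the partitions in the support of $\mathbf f$, and its \emph{load} is $\mu(\operatorname{supp}\mathbf f)$. An $(n,k)$ gradient code is a list of $n$ encoding vectors, any $k$ of which have $\one$ in their span.

In such a code every partition has at least $n-k+1$ holders, so some server has load at least $(n-k+1)/n$. The cyclic repetition code of \cite{tandon} attains this load, and its encoding vectors span a space of dimension $k$.

We use the following standard consequence of Hall's theorem.

\begin{lem}[\cite{edmonds}]\label{lem:hall}
Suppose that the nonzero entries of a real matrix are algebraically independent over $\mathbb Q$. If, for every $j$, each set of $j$ columns has nonzero entries in at least $j$ rows, then the columns are linearly independent.
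\end{lem}

\section{Tiered Gradient Code Framework}

\subsection{Codes, Load and Rank}

An $(n_1,n_2,k,c)$ tiered gradient code \cite{sasi} consists of a matrix $F\in\mathbb R^{n_1\times Q}$ and, for each $c$-subset $M\subseteq[n_1]$, a matrix $B_M\in\mathbb R^{m\times Q}$. The rows of $F$ are the encoding vectors of the first tier. The rows of $B_M$ are those of the second tier when $M$ finishes first. The \emph{span condition} requires that, for every $M$, any $k$ of these $n_2$ rows that include the rows in $M$ have $\one$ in their span.

The \emph{load} of the code, or its task size, is the largest load of a row of $F$ or of any $B_M$. Its \emph{rank} is the dimension of the span of all these rows. We define
\begin{align*}
\ell^*&=\text{the infimum of the load over all codes},\\
\ell^\circ&=\text{the infimum of the load over codes of rank at most }n_1 .
\end{align*}
In both cases $Q$ is arbitrary, and $\ell^*\le\ell^\circ$. The rank is at most $n_1$ if $Q\le n_1$, or if the delayed rows lie in the row space of $F$. The fractional and cyclic repetition constructions of \cite{sasi} have rank at most $n_1$, as do all codes in this paper.

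A code for $c$ gives a code for any $c'$ with $c<c'<k$: use $B_M$ for a $c$-subset $M$ of the finished servers. Hence $\ell^*$ and $\ell^\circ$ are nonincreasing in $c$.

\subsection{Consequences of the Span Condition}

Let $N(x)$ be the set of first-tier holders of partition $x$. Put $\deg(x)=|N(x)|$ and $N(X)=\bigcup_{x\in X}N(x)$. As observed in \cite{sasi}, $F$ is an $(n_1,k)$ gradient code. In particular, $\one$ lies in its row space. For a code of load $\ell$,
\begin{equation}\label{eq:first}
\deg(x)\ge d_1\ \text{ for all }x,\qquad n_1\ell\ \ge\ \frac1Q\sum_x\deg(x)\ \ge\ d_1 .
\end{equation}

\begin{lem}\label{lem:residual}
Let $M\cap N(x)=\emptyset$, and let $J$ be a set of more than $\deg(x)-d_1$ rows of $B_M$. Then the span of $J$ contains a vector $\mathbf v$ that lies in the row space of $F$ and has $\mathbf v(x)=1$.
\end{lem}

\begin{proof}
The rows of $F$ outside $N(x)$, together with $J$, number at least $k$ and include $M$. Hence $\one=\mathbf u+\mathbf v$, where $\mathbf u$ is spanned by the former and $\mathbf v$ by $J$. Now $\mathbf u(x)=0$, and both $\one$ and $\mathbf u$ lie in the row space of $F$.
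\end{proof}

\begin{lem}\label{lem:cover}
If a fraction $u$ of the partitions has no holder in $M$, then $\ell\ge u\,d_2/n_2$. Consequently $\ell^*\ge\frac12\min\{d_2/n_2,\,1/c\}$.
\end{lem}

\begin{proof}
Such a partition has at least $d_2$ holders among the rows of $F$ and $B_M$. Otherwise some $k$ rows including $M$ would all miss it. Counting nonzero entries gives $n_2\ell\ge ud_2$. If $\ell\le1/(2c)$, then $u\ge1-c\ell\ge1/2$.
\end{proof}

\section{Optimal Tiered Gradient Coding}\label{sec:main}

The first theorem is sharp when the second tier is launched late. The second covers every launch time.

\begin{thm}\label{thm:sqrt}
For every $\epsilon\in(0,1)$ there is an integer $K\ge2$ such that the following hold whenever $r\ge K$.
\begin{enumerate}
\item If $r\le n_1/K$ and $d_1\ge(1+\epsilon)\sqrt r$, then $\ell^*=\ell^\circ=d_1/n_1$ for every $n_2$.
\item If $r\le n_1/K$ and $d_1\le(1+\epsilon)\sqrt r$, then $\ell^*\le\ell^\circ\le(1+\epsilon)\sqrt r/n_1$ for every $n_2$.
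\item If $d_1\le(1-\epsilon)\sqrt r$, then $\ell^*\ge(d_1+1/K)/n_1$, even for $n_2=n_1+1$.
\item If $m\ge K\sqrt r$, then $\ell^\circ\ge(1-\epsilon)\sqrt r/n_1$.
\item If $m\ge e^{K\sqrt r}$, then $\ell^*\ge(1-\epsilon)\sqrt r/n_1$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:all}
Put
\[
\Lambda_\alpha=\min\Big\{\frac{n_2-k+1}{n_2},\ \ \frac{n_1-k+1}{n_1}+\frac1c+\frac{(n_1-c)^\alpha}{n_1}\Big\}.
\]
There is an absolute constant $C$ such that the following hold for all $(n_1,n_2,k,c)$.
\begin{enumerate}
\item $\Lambda_{1/2}/C\le\ell^\circ\le C\Lambda_{1/2}\ln n_2$.
\item $\ell^*\ge\Lambda_{1/3}/C$.
\item $\displaystyle\ell^\circ\le\frac{n_1-k}{n_1}+14\Big(\frac{\ln n_2}{c}+\sqrt{\frac{\ln n_2}{k}}\Big)$.
\end{enumerate}
\end{thm}

Suppose that $r\to\infty$ and $r=o(n_1)$. Parts 1 and 3 of Theorem~\ref{thm:sqrt} locate the threshold at which the second tier costs nothing over the $(n_1,k)$ code. The theorem also gives the optimal load as
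\[
(1+o(1))\,\frac{\max\{n_1-k+1,\ \sqrt{n_1-c}\}}{n_1}.
\]
This holds among codes of rank at most $n_1$ when $m/\sqrt r\to\infty$, and among all codes when $(\ln m)/\sqrt r\to\infty$.

Theorem~\ref{thm:all} describes the value of waiting. Take $n_1=k$ and $n_2=2k$, where the codes of both \cite{tandon} and \cite{sasi} have load at least $1/2$ for every $c$. Up to a logarithm, $\ell^\circ$ falls as $1/c$ until $c\approx\sqrt k$, and it equals $\sqrt{k-c}/k$ afterwards. Waiting for $k/2$ servers is therefore hardly better than waiting for $\sqrt k$. By part 3, when $n_1/k>1$ is fixed and $c/\ln n_2\to\infty$, the second tier is asymptotically free.

If $c\le\sqrt{n_1}$ or $d_1\ge\sqrt r$, then $\Lambda_{1/2}\le2\Lambda_{1/3}$. In these ranges Theorem~\ref{thm:all} also determines $\ell^*$ up to a logarithm. In the remaining range we do not know whether codes of high rank can beat the square root when $m$ is below the size in part 5 of Theorem~\ref{thm:sqrt}.

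Section~\ref{sec:late} proves parts 1 and 2 of Theorem~\ref{thm:sqrt}. Section~\ref{sec:general} proves the upper bounds in Theorem~\ref{thm:all}. The remaining lower bounds are in Section~\ref{sec:converse}.

\subsection{Tiered Gradient Codes for $n_1-c\ll n_1$}\label{sec:late}

We superpose several repetition codes, each of which groups the servers differently. Fix an integer $d$ with $d_1\le d\le r$. A \emph{layer} divides $[n_1]$ into disjoint \emph{groups} of size at least $d$. Take $\Delta$ layers, and regard groups in different layers as distinct. For a group $G$ and a family $\mathcal X$ of groups, put
\[
\nu(G)=|G|-d+1,\quad \nu(\mathcal X)=\sum_{G\in\mathcal X}\nu(G),\quad w(\mathcal X)=\sum_{G\in\mathcal X}|G|,\quad U(\mathcal X)=\bigcup_{G\in\mathcal X}G .
\]
Groups larger than $d$ serve only to avoid a divisibility assumption.

\begin{condition}\label{cond}
Every nonempty family $\mathcal X$ of groups satisfies:
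\begin{enumerate}
\item[(a)] $|U(\mathcal X)|\ge\nu(\mathcal X)+d-1$;
\item[(b)] if $|U(\mathcal X)|\le\nu(\mathcal X)+r$, then $w(\mathcal X)\le\Delta d$.
\end{enumerate}
\end{condition}

\begin{constr}\label{con:layers}
Give each group $G$ a list of $\nu(G)$ \emph{base vectors} in $\mathbb R^{n_1}$ with support $G$. The nonzero entries of all base vectors are algebraically independent.

Order $G$ cyclically. For each of the $|G|$ starting points, take the window of $\nu(G)-1$ consecutive members. Form the combination of the base vectors of $G$ that vanishes on this window and whose coefficients sum to $1$. It exists because the determinant of this square linear system is a nonzero integer polynomial in the entries. These combinations are the columns of $F$, so $Q=\Delta n_1$.

Given $M$, choose a family $\mathcal D$, possibly empty, that maximizes $\nu(\mathcal D)-|U(\mathcal D)\cap M|$. Choose a row vector $\mathbf a$ supported in $M$ whose inner product with every base vector of every group outside $\mathcal D$ is $1$. Every row of $B_M$ is $\one-\mathbf aF$.
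\end{constr}

\begin{thm}\label{thm:layers}
Under Condition~\ref{cond}, Construction~\ref{con:layers} is an $(n_1,n_2,k,c)$ tiered gradient code for every $n_2$. Its load is at most $d/n_1$, and its rank is at most $n_1$.
\end{thm}

\begin{proof}
Each member of $G$ lies in $|G|-d$ windows, so it is nonzero in at most $d$ of the columns of $G$. A row of $F$ therefore has at most $\Delta d$ nonzero entries, and $\Delta d/Q=d/n_1$.

Let $I$ be a set of $k$ first-tier servers. It omits $d_1-1\le d-1$ servers, so (a) gives $|U(\mathcal X)\cap I|\ge\nu(\mathcal X)$ for every $\mathcal X$. By Lemma~\ref{lem:hall}, the base vectors restricted to $I$ are independent. Some vector supported in $I$ thus has inner product $1$ with all of them, and hence with every column of $F$. So $\one$ is in the span of the rows in $I$.

Now fix $M$. If the family $\mathcal X$ is disjoint from $\mathcal D$, maximality gives
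\[
\nu(\mathcal X)\le|U(\mathcal X\cup\mathcal D)\cap M|-|U(\mathcal D)\cap M|\le|U(\mathcal X)\cap M| .
\]
By Lemma~\ref{lem:hall}, the vector $\mathbf a$ exists. The row $\one-\mathbf aF$ vanishes outside the $w(\mathcal D)$ columns of the groups in $\mathcal D$. Comparison with the empty family gives $|U(\mathcal D)\cap M|\le\nu(\mathcal D)$, so $|U(\mathcal D)|\le\nu(\mathcal D)+r$. By (b), $w(\mathcal D)\le\Delta d$, which bounds the load of the second tier.

The rows in $M$ and any one row of $B_M$ have $\one$ in their span. This completes the span condition. Finally, every row lies in the row space of $F$.
\end{proof}

\begin{example}
Identify $n_1=256$ servers with the points of the affine plane of order $16$. Use four parallel classes as layers, so that $d=16$, $\Delta=4$ and $\nu(G)=1$. Any $j$ of the lines cover at least $\max\{16j-\binom j2,\,4j\}$ points. Five, six and seven lines cover at least $70$, $81$ and $91$ points, and $4j>j+64$ for $j\ge22$. Hence any $j\ge5$ lines cover more than $j+64$ points, and Condition~\ref{cond} holds with $r=64$.

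We obtain a $(256,n_2,241,192)$ code of load $1/16$, which is optimal by \eqref{eq:first}. With $n_2=305$ it survives any $64$ failures, for which a conventional code needs load $65/305$. For $n_2>480$, the code of \cite{sasi} has load $1/2$.
\end{example}

\begin{lem}\label{lem:expand}
For every $\epsilon\in(0,1)$ there is a $K$ such that layers satisfying Condition~\ref{cond} exist whenever $K\le r\le n_1/K$ and $(1+\epsilon)\sqrt r\le d\le r$.
\end{lem}

\begin{proof}
Throughout, $K$ is large in terms of $\epsilon$. Put $\gamma=\epsilon/20$, $q=\lfloor n_1/d\rfloor\ge K$ and $\Delta=\lceil(1+\epsilon/2)r/d\rceil$. Then
\begin{equation}\label{eq:Delta}
(1+\epsilon/2)r\le\Delta d\le3r,\qquad \frac\Delta d\le\frac1{1+\epsilon}+\frac1d\le1-\frac\epsilon4 .
\end{equation}
Form each layer independently, by cutting a uniformly random ordering of $[n_1]$ into $q$ groups whose sizes differ by at most one. Every group has $\nu(G)\le d/q+2\le\gamma d$ and $d\le|G|\le2d$. Within a layer, the numbers $\nu(G)-1$ sum to $n_1-qd<d$. Therefore
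\begin{equation}\label{eq:nu}
\nu(\mathcal X)\le\gamma w(\mathcal X),\qquad \nu(\mathcal X)\le|\mathcal X|+3r .
\end{equation}

Let $j_0=\lceil20r/(\epsilon d)\rceil$. The usual union bound for expanders \cite{hoory} shows that, with positive probability,
\begin{equation}\label{eq:expand}
|U(\mathcal X)|\ge(1-\gamma)w(\mathcal X)\quad\text{whenever }|\mathcal X|\le j_0 .
\end{equation}
To check this, fix the positions of $j\le j_0$ groups. Their total size $w$ satisfies $jd\le w\le42r/\epsilon\le n_1/2$. Reveal their members one at a time. Given the past, each is uniform on at least $n_1/2$ servers, so it repeats an earlier one with probability at most $2w/n_1$. Put $C_0=84e/(\epsilon\gamma)$ and $\rho=C_0r/n_1\le1/2$. The probability of at least $b=\lceil\gamma w\rceil$ repetitions is at most
\[
\binom wb\Big(\frac{2w}{n_1}\Big)^b\le\Big(\frac{2ew}{\gamma n_1}\Big)^b\le\rho^{\gamma jd}.
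\]
There are $\Delta q\le n_1$ groups, and
$n_1\rho^{\gamma d}=C_0r\rho^{\gamma d-1}\le C_0r\,2^{1-\gamma\sqrt r}\le1/3$.
So \eqref{eq:expand} fails with probability at most $\sum_{j\ge1}3^{-j}=1/2$.

Fix layers that satisfy \eqref{eq:expand}. If $|U(\mathcal X)|>\nu(\mathcal X)+r$, then (a) holds because $r\ge d$, and (b) is vacuous. Suppose then that $|U(\mathcal X)|\le\nu(\mathcal X)+r$. Every server lies in $\Delta$ groups, so $|\mathcal X|\le\Delta|U(\mathcal X)|/d$. By \eqref{eq:Delta} and \eqref{eq:nu},
\[
|U(\mathcal X)|\le(1-\epsilon/4)|U(\mathcal X)|+4r,\qquad\text{so}\qquad|U(\mathcal X)|\le16r/\epsilon .
\]
Any $j_0$ groups cover at least $(1-\gamma)j_0d\ge19r/\epsilon$ servers, so $|\mathcal X|<j_0$. Now \eqref{eq:nu} and \eqref{eq:expand} give
\[
(1-2\gamma)w(\mathcal X)\le|U(\mathcal X)|-\nu(\mathcal X)\le r .
\]
Hence $w(\mathcal X)\le(1+\epsilon/2)r\le\Delta d$, which is (b). For $|\mathcal X|\ge2$ the left side is at least $d$, which gives (a). For a single group, (a) is an equality.
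\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}, parts 1 and 2]
Take $d=\max\{d_1,\lceil(1+\epsilon/2)\sqrt r\rceil\}$. For large $K$ we have $d\le\max\{d_1,(1+\epsilon)\sqrt r\}\le r$. Lemma~\ref{lem:expand}, applied with $\epsilon/2$, and Theorem~\ref{thm:layers} give $\ell^\circ\le d/n_1$. Equality in part 1 follows from \eqref{eq:first}.
\end{proof}

\subsection{Tiered Gradient Codes for General $c$}\label{sec:general}

For an early launch we give the delayed servers different tasks. Each has a random task fixed in advance, together with a small common set of partitions that depends on $M$. Put
\[
\tau=\frac{\ln n_2}c+\sqrt{\frac{\ln n_2}k},\qquad p_0=\frac{n_1-k}{n_1}+12\tau .
\]
We may assume $p_0<1$, since load $1$ is attained with $Q=1$. Let $Q=\lceil k/2\rceil$, $p=\lceil p_0Q\rceil/Q$ and $h=\lceil3(\ln n_2)/p\rceil$. As $n_2\ge3$ and $12\tau\le p\le1$,
\begin{equation}\label{eq:h}
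h\le\frac{4\ln n_2}p\le\frac13\min\big\{c,\ \sqrt{k\ln n_2}\big\}.
\end{equation}

\begin{lem}\label{lem:sets}
There are sets $L_1,\dots,L_{n_2}\subseteq[Q]$ of size $pQ$ such that:
\begin{enumerate}
\item[(a)] every partition lies in at least $n_1-k+h$ of $L_1,\dots,L_{n_1}$;
\item[(b)] every set of $h$ partitions is disjoint from fewer than $h$ of the $L_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the sets independently and uniformly. The count in (a) is binomial with mean $n_1p$. By \eqref{eq:h}, this mean exceeds $n_1-k+h$ by at least $11n_1\sqrt{(\ln n_2)/k}$. Hoeffding's inequality shows that (a) fails with probability at most $Qn_2^{-242}<1/3$. Property (b) fails with probability at most $n_2^{2h}(1-p)^{h^2}\le n_2^{-h}\le1/3$.
\end{proof}

\begin{constr}\label{con:general}
Row $i$ of $F$ has support $L_i$. Given $M$, let $D_M$ maximize $|D|-|N(D)\cap M|$ over the sets $D\subseteq[Q]$ with $|D|\le2h$. Row $j$ of $B_M$ has support $L_{n_1+j}\cup D_M$. All nonzero entries are algebraically independent.
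\end{constr}

\begin{thm}\label{thm:general}
Construction~\ref{con:general} is an $(n_1,n_2,k,c)$ tiered gradient code. Its load is at most $(n_1-k)/n_1+14\tau$, and its rank is at most $n_1$.
\end{thm}

\begin{proof}
If $h\le|D|\le2h$, Lemma~\ref{lem:sets}(b) and \eqref{eq:h} give $|N(D)\cap M|>c-h\ge|D|$. Such a set does worse than the empty set, so $|D_M|<h$. The load is thus at most $p_0+(h+1)/Q\le p_0+4h/k\le p_0+2\tau$. The rank is at most $Q\le n_1$.

Let $I\supseteq M$ be a set of $k$ servers. We show that every nonempty $X\subseteq[Q]$ meets the supports of at least $|X|$ rows in $I$.
\begin{itemize}
\item If $|X|\ge h$, then it meets more than $k-h\ge k/2$ of them by Lemma~\ref{lem:sets}(b), and hence at least $Q$.
\item If $|X|<h$ and $X\cap D_M=\emptyset$, then comparing $D_M$ with $D_M\cup X$ gives $|N(X)\cap M|\ge|X|$.
\item If $|X|<h$ and some $x\in X$ lies in $D_M$, then every delayed server holds $x$. By Lemma~\ref{lem:sets}(a), at most $k-h$ servers miss $x$. So at least $h$ members of $I$ hold it.
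\end{itemize}
By Lemma~\ref{lem:hall}, the rows in $I$ span $\mathbb R^Q$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:all}]
Part 3 is Theorem~\ref{thm:general}. For part 1, the cyclic $(n_2,k)$ code gives $\ell^\circ\le d_2/n_2$. It remains to compare $\ell^\circ$ with the second expression in $\Lambda_{1/2}$. That expression exceeds $1/2$ if $n_1\ge2k$, so assume $n_1<2k$.

Let $K$ be the constant in parts 1 and 2 of Theorem~\ref{thm:sqrt} for $\epsilon=1/2$. If $r>n_1/K^2$, then $\sqrt r/n_1>1/(K\sqrt{2k})$, and part 3 suffices. Otherwise $r'=\max\{r,K\}$ satisfies $K\le r'\le Kr\le n_1/K$. Apply Theorem~\ref{thm:sqrt} with $c'=n_1-r'\le c$. By monotonicity, $n_1\ell^\circ\le d_1+\frac32\sqrt{Kr}$.
\end{proof}

\section{Lower Bounds for Tiered Gradient Codes}\label{sec:converse}

The stragglers can include all first-tier holders of about $r/(n_1\ell)$ partitions. Lemma~\ref{lem:residual} then forces the second tier to produce vectors in the row space of $F$ that are nonzero on these partitions. The next lemma chooses the partitions so that such vectors need a large support. Each chosen partition accounts for about $1/n_1$ of the data, however small the partition itself is.

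\subsection{Supports in a Space of Bounded Dimension}

Fix $\gamma\in(0,1/16]$, and put $L=\gamma^{-1}\ln(192/\gamma)$ and $K_1=(L+2)e^L/\gamma^2$.

\begin{lem}\label{lem:sample}
Let $V\subseteq\mathbb R^Q$ be a subspace of dimension at most $D$. Suppose that the average of $\deg(x)$ is at most $\delta$, where $K_1\le r/\delta\le D/K_1$. Let $P\subseteq[Q]$ have $\mu(P)\ge1-\gamma/6$, and put
\[
\eta=\frac{(1-8\gamma)\,r}{\delta D}.
\]
Then there are $t\ge1$ and $x_1,\dots,x_t\in P$, not necessarily distinct, with $\deg(x_i)\le3\delta$ and $\sum_i\deg(x_i)\le r$, that have the following property.

For any $b\ge1$ and any sets $T_1,\dots,T_b\subseteq[Q]$ with $\mu(T_j)\le\eta$, there are $J\subseteq[b]$ and $I\subseteq[t]$ with
\[
|J|\ge b\,e^{-K_1r/\delta},\qquad |I|\ge\gamma t,
\]
such that every $\mathbf v\in V$ supported in $\bigcup_{j\in J}T_j$ has $\mathbf v(x_i)=0$ for all $i\in I$.
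\end{lem}

\begin{proof}
Regard $x\in[Q]$ as the linear functional $\mathbf v\mapsto\mathbf v(x)$ on $V$. Let $\rk(A)$ be the rank of a set $A$ of these functionals.

\emph{Step 1: a well-spread set with many partitions of low degree.}
For $\beta\ge0$, let $A_\beta$ minimize $\rk(A)+\beta\mu(A^c)$ over $A\subseteq[Q]$. The minimum is a concave piecewise linear function of $\beta$. It vanishes at $0$, never exceeds $D$, and has slope $\mu(A_\beta^c)$ except at finitely many points. This gives the first of the inequalities
\[
\int_0^\infty\mu(A_{yD}^c)\,dy\le1,\qquad\int_0^\infty\mu\{x:\deg(x)>z\delta\}\,dz\le1,
\]
and the second is the bound on the average degree. Set $z=2+3\gamma-y$ and average over $y\in[\gamma,2+2\gamma]$. For some such $y$, the two integrands sum to at most $2/(2+\gamma)\le1-\gamma/3$. Fix this $y$, and put
\[
\beta=yD,\qquad A=A_\beta,\qquad A'=\{x\in A\cap P:\deg(x)\le z\delta\}.
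\]
Then $\mu(A')\ge\gamma/6$, $\gamma\le z\le3$, $\beta\ge\gamma D\ge1$ and $yz\le(1+3\gamma/2)^2$. The minimality of $A$ gives
\begin{equation}\label{eq:dense}
\rk(A)-\rk(Z)\le\beta\,\mu(A\setminus Z)\quad\text{for all }Z\subseteq A .
\end{equation}
In particular, $\rk(A)\le\beta$.

\emph{Step 2: a random sample spans almost all of $A$.}
Draw partitions independently and uniformly from $[Q]$. Let $Z_j$ be the set of elements of $A$ spanned by those of the first $j$ draws that lie in $A$. Put
\[
\kappa_j=\rk(A)-\rk(Z_j),\qquad u_j=\mu(A\setminus Z_j).
\]
The next draw lowers $\kappa_j$ by one with probability $u_j$, and otherwise leaves it unchanged. By \eqref{eq:dense}, $u_j\ge\kappa_j/\beta$. The identity $\kappa\binom{\kappa-1}{i-1}=i\binom\kappa i$ then gives, for $0\le i\le\kappa_0$,
\[
\mathbb E\Big[\binom{\kappa_{j+1}}i\ \Big|\ \text{first $j$ draws}\Big]\le\Big(1-\frac i\beta\Big)\binom{\kappa_j}i .
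\]
Iterating and summing over $i$ yields $\mathbb E\,2^{\kappa_j}\le(1+e^{-j/\beta})^{\kappa_0}$. At $j=\lceil L\beta\rceil$ this is at most $\exp(\beta e^{-L})$.

Let $W_j=2^{\kappa_j}$ if $u_j>4e^{-L}$, and $W_j=0$ otherwise. The conditional mean of $2^{\kappa_{j+1}}$ is $(1-u_j/2)2^{\kappa_j}$, and $u_j$ is nonincreasing. So $\mathbb E\,W_{j+1}\le(1-2e^{-L})\,\mathbb E\,W_j$. With $\lambda=\lceil L\beta\rceil+\lceil\beta\rceil$ we obtain
\begin{equation}\label{eq:tail}
\Pr[u_\lambda>4e^{-L}]\le\mathbb E\,W_\lambda\le\exp(-\beta e^{-L}).
\end{equation}
Call the first $\lambda$ draws the \emph{sample}.

\emph{Step 3: the choice of the $x_i$.}
Let $t=\lfloor r/(z\delta)\rfloor$. Since $r/(z\delta)\ge K_1/3\ge1/\gamma$,
\begin{equation}\label{eq:t}
\frac{(1-\gamma)r}{z\delta}\le t\le\frac r{\gamma\delta}\le\frac D{\gamma K_1}.
\end{equation}
Any $t$ elements of $A'$ satisfy the two degree bounds. Choose them independently and uniformly from $A'$, independently of the sample. Let $\mathcal E$ be the event that $x_i\in Z_\lambda$ for fewer than $\gamma t$ indices $i$. If $u_\lambda\le4e^{-L}$, each $x_i$ lies outside $Z_\lambda$ with probability at most $24e^{-L}/\gamma<1$. By \eqref{eq:tail},
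\[
\Pr[\mathcal E]\le2^t\big(24e^{-L}/\gamma\big)^{(1-\gamma)t}+\exp(-\beta e^{-L}).
\]
Put $\pi_0=e^{-(1-2\gamma)Lt}$. The first term is at most $\pi_0/4$ because $e^{\gamma L}=192/\gamma$. So is the second, because \eqref{eq:t} gives $\beta e^{-L}\ge\gamma^2K_1e^{-L}t=(L+2)t$. We can therefore fix $x_1,\dots,x_t$ so that $\Pr[\mathcal E]\le\pi_0/2$, where the probability is now over the sample alone.

\emph{Step 4: a sample that avoids many $T_j$.}
We have $\lambda\le(L+3)\beta\le(1+\gamma)LyD$ and $\eta\le\gamma$. By \eqref{eq:t},
\[
-\lambda\ln(1-\eta)\le\frac{\lambda\eta}{1-\gamma}\le\frac{(1+\gamma)(1-8\gamma)}{(1-\gamma)^2}\,yz\,Lt\le(1-2\gamma)Lt .
\]
The last step uses $yz\le(1+3\gamma/2)^2$ and $(1-2\gamma)(1-\gamma)^3(1-3\gamma/2)^2\ge1-8\gamma$. Thus the sample avoids each given $T_j$ with probability at least $\pi_0$. With probability at least $\pi_0/2$, it avoids $T_j$ and $\mathcal E$ does not occur.

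By averaging over $j$, some sample outside $\mathcal E$ avoids at least $b\pi_0/2\ge b\,e^{-(L+1)t}\ge b\,e^{-K_1r/\delta}$ of the sets. Let $J$ index these sets, and let $I=\{i:x_i\in Z_\lambda\}$. A vector of $V$ supported in $\bigcup_{j\in J}T_j$ vanishes on the sample, and hence on $Z_\lambda$.
\end{proof}

\subsection{Bounds on the Load}

\begin{thm}\label{thm:converse}
Consider a tiered gradient code of load $\ell\le\delta/n_1$, where $K_1\le\delta\le r/K_1$.
\begin{enumerate}
\item[(a)] If its rank is at most $\omega n_1$, with $\omega\ge1$, and $m\ge3\delta/\gamma$, then $\omega\delta^2>(1-8\gamma)r$.
\item[(b)] If $m\ge3\delta\,e^{K_1r/\delta}$, then $\delta^2>(1-8\gamma)r$.
\item[(c)] If $\theta\in[m]$ and $\theta\ge6(n_1\ell-d_1)/\gamma$, then $\theta\delta^2>(1-8\gamma)r$.
\end{enumerate}
\end{thm}

\begin{proof}
The average degree is at most $\delta$ by \eqref{eq:first}, and $K_1\le r/\delta\le n_1/K_1$. So Lemma~\ref{lem:sample} applies with any $D\ge n_1$. In each part we suppose that the conclusion fails, and take $x_1,\dots,x_t$ from the lemma. Since $\sum_i\deg(x_i)\le r$, there is a $c$-set $M$ disjoint from all the $N(x_i)$. Let $S_j$ be the support of row $j$ of $B_M$.

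(a) Let $V$ be the span of all rows of the code, $D=\omega n_1$ and $P=[Q]$. Then $\mu(S_j)\le\delta/n_1\le\eta$. Apply the property in Lemma~\ref{lem:sample} to the single set $S_j$. It shows that row $j$ vanishes at $x_i$ for at least $\gamma t$ indices $i$. By Lemma~\ref{lem:residual}, at most $\deg(x_i)-d_1<3\delta$ rows of $B_M$ vanish at a given $x_i$. Counting pairs gives $\gamma tm<3\delta t$, a contradiction.

(b) Let $V$ be the row space of $F$, $D=n_1$ and $P=[Q]$. Again $\mu(S_j)\le\eta$. Apply the property to $S_1,\dots,S_m$ and pick $i\in I$. We have $|J|\ge3\delta>\deg(x_i)-d_1$. Lemma~\ref{lem:residual} gives a vector of $V$ that is supported in $\bigcup_{j\in J}S_j$ and nonzero at $x_i$, a contradiction.

(c) Take $V$ and $D$ as in (b), and let $P=\{x:\deg(x)-d_1<\theta\}$. By \eqref{eq:first} and Markov's inequality, $\mu(P^c)\le(n_1\ell-d_1)/\theta\le\gamma/6$. The set $T=S_1\cup\dots\cup S_\theta$ has $\mu(T)\le\theta\delta/n_1\le\eta$. So there is an $x_i\in P$ at which every vector of $V$ supported in $T$ vanishes. This contradicts Lemma~\ref{lem:residual}.
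\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}, parts 3--5]
Take $\gamma=\epsilon/16$ and $\delta=(1-\epsilon/2)\sqrt r$. Then $\delta^2\le(1-8\gamma)r$ and $r/\delta\le2\sqrt r$. For large $K$ we also have $K_1\le\delta\le r/K_1$, as well as
\[
K\sqrt r\ge3\delta/\gamma,\qquad e^{K\sqrt r}\ge3\delta\,e^{K_1r/\delta}.
\]
Theorem~\ref{thm:converse}(a), with $\omega=1$, rules out $n_1\ell\le\delta$ in part 4, and Theorem~\ref{thm:converse}(b) rules it out in part 5. In part 3, either $n_1\ell>\delta\ge d_1+\epsilon\sqrt r/2$, or Theorem~\ref{thm:converse}(c) with $\theta=1$ forces $n_1\ell>d_1+\gamma/6$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:all}]
We first show that, with absolute implied constants,
\begin{equation}\label{eq:roots}
n_1\ell^\circ=\Omega\big(\min\{m,r^{1/2}\}\big),\qquad n_1\ell^*=\Omega\big(\min\{m,r^{1/3}\}\big).
\end{equation}

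For the first bound, take $K$ from Theorem~\ref{thm:sqrt} with $\epsilon=1/2$. Let $r'=\min\{r,\lfloor m^2/K^2\rfloor\}$, so that $\min\{m,\sqrt r\}\le K\sqrt{r'+1}$. If $r'<\max\{K,d_1\}$, then $r'+1\le Kd_1$ and \eqref{eq:first} suffices. Otherwise $c'=n_1-r'$ satisfies $c\le c'<k$. Part 4 of Theorem~\ref{thm:sqrt} and monotonicity then give $n_1\ell^\circ\ge\sqrt{r'}/2$.

For the second bound, consider any code of load $\ell$. Take $\gamma=1/16$, $\delta=K_1n_1\ell\ge K_1$ and $\theta=\lceil96\delta\rceil\le97\delta$. The bound is immediate if $\theta>m$ or $\delta>r/K_1$. Otherwise Theorem~\ref{thm:converse}(c) gives $97\delta^3>r/2$.

Since $d_2=d_1+m$, inequality \eqref{eq:first} lets us replace $m$ by $d_2$ in \eqref{eq:roots}. Finally,
\[
\Lambda_\alpha\le\frac{d_1}{n_1}+\min\Big\{\frac{d_2}{n_2},\frac1c\Big\}+\frac{\min\{d_2,r^\alpha\}}{n_1}.
\]
The three terms are bounded by constant multiples of the load, by \eqref{eq:first}, Lemma~\ref{lem:cover} and \eqref{eq:roots} respectively.
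\end{proof}

\begin{note}
The logarithm in part 1 of Theorem~\ref{thm:all} cannot be dropped. As in the covering bound of \cite{sarmasarkar}, choose $M$ at random. It misses $N(x)$ with probability at least $(1-\deg(x)/r)_+^c$. By convexity and Lemma~\ref{lem:cover}, every code satisfies
\[
\ell\ge\frac{d_2}{n_2}\Big(1-\frac{n_1\ell}r\Big)_+^c .
\]
Take $n_1=k$, $n_2=2k$ and $c=\lceil k^a\rceil$, with $a\in(0,1/2]$ fixed and $k$ large. The inequality gives $\ell\ge\frac12(1-2\ell)_+^c$, so $\ell=\Omega((\ln c)/c)$. With part 3 of Theorem~\ref{thm:all}, both $\ell^*$ and $\ell^\circ$ are $\Theta((\ln k)/c)$.
\end{note}

\section{Conclusions}

A single delayed launch reduces the replication needed for exact gradient recovery from $s+1$ to about $\sqrt s$. The same square root, $\sqrt{n_1-c}$, is the amount of first-tier redundancy at which a late second tier becomes free. For codes of rank at most $n_1$, the optimal task size is now known for all parameters up to a logarithm.

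One gap remains. For codes of unrestricted rank with a second tier of subexponential size, the exponent of $n_1-c$ lies between $1/3$ and $1/2$. By Theorem~\ref{thm:converse}(a), when $m\gg\sqrt r$, beating the square root by a factor $g$ would need rank, and hence a number of partitions, of order at least $g^2n_1$. We have also left aside the numerical conditioning of the decoder and the cost of moving data to the delayed servers.

\end{document}
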